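# A Cube-Root Law for $L_2$-Gain Analysis of 2D PDEs using Inexact Linear PI Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what the Linear Partial Integral Inequality (LPI) test of Jagt and Peet for the $L_2$-gain of 2D PDEs computes when its constraints hold only up to a tolerance $\eta$. For a reaction-diffusion equation on the square, and storage operators of bounded norm, we prove that the least accepted gain lies below the true gain by an explicit multiple of $\eta^{1/3}$, unless the disturbance vanishes at all four corners. Next, for a class of coupled PDEs, we show that without the norm bound every $\gamma>0$ is accepted at every positive tolerance. Finally, we prove that at zero tolerance the associated semidefinite program is infeasible at every degree whenever the PDE has constant coefficients and is unstable on the whole plane. This includes the standard KISS benchmark. For that benchmark, and any $\gamma$ above the true gain, the least residual at degree $d$ is $d^{-2d}e^{O(d)}$.

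## I. INTRODUCTION

Performance guarantees for Partial Differential Equations (PDEs) are increasingly obtained from semidefinite programs (SDPs). For example, on $\Omega=[0,1]^2$, consider

$$\dot u=\partial_x^2u+\partial_y^2u+\lambda u+b\,w(t),\qquad z(t)=\int_\Omega b\,u\,dx\,dy,\qquad u|_{\partial\Omega}=0,\tag{1}$$

where $b\neq0$ is a polynomial and $\lambda<2\pi^2$. For $b=1$, this is the KISS population model. Jagt and Peet [1] bound the $L_2$-gain of such systems by passing to the fundamental state $v=\partial_x^2\partial_y^2u$, and searching for a Partial Integral (PI) storage operator $\mathcal P$ that satisfies an LPI $\mathcal Q(\gamma,\mathcal P)\le0$. Requiring $-\mathcal Q$ to be a weighted sum of squares of degree $d$ then gives a Linear Matrix Inequality (LMI).

A numerical solver meets these constraints only up to some tolerance $\eta$, and we may ask what it has then verified. For a stable ordinary differential equation, the answer is simple. Averaging the dissipation inequality along a periodic solution removes the storage function, so the bound fails by at most $O(\eta)$, however large the storage matrix is.

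However, the 2D test has two features that change this answer. Firstly, the steady state of (1) has corner singularities [2], and its fundamental state is in general not square integrable. The inequality therefore cannot be evaluated on the trajectory that determines the gain. Secondly, the weight $x(1-x)y(1-y)$ used in [1], [3] to describe $\Omega$ is also nonnegative on the quadrant $[1,\infty)^2$, on which the boundary conditions have no stabilizing effect.

The 2D framework has since been extended to estimator synthesis [4] and to more spatial variables [5]. These works give sufficient conditions and assess their accuracy numerically. To our knowledge, neither the exact feasibility of the 2D program nor its sensitivity to the tolerance has been analyzed.

The closest results come from polynomial optimization. Solvers have been observed to return the true minimum from relaxations that cannot certify it [6], [7], including noncommutative relaxations [8]. This is explained by the fact that a small perturbation of high degree makes a nonnegative polynomial a sum of squares [9]. Lasserre and Magron [10] treat the tolerance as part of the optimization problem, and we adopt their viewpoint. In those problems, the lower bound is wrong by at most the size of the residual on the feasible set. Here the error can be far larger than the residual.

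Specifically, let $\gamma_*$ be the gain of (1), let $u_*$ be its steady state for $w=1$, and let $\beta^2$ be the mean of $b^2$ over the four corners. Let $\Gamma(\eta,M)$ be the infimum of the values $\gamma$ accepted at some degree, with tolerance $\eta$ and $\epsilon I\le\mathcal P\le MI$. Our main result is that, for $\beta>0$ and $0<\epsilon<1<M<\infty$,

$$\gamma_*-\Gamma(\eta,M)\ \sim\ \tfrac32\Big[(M-1)(1-\epsilon)\,\beta^4\,\|u_*\|^2\,\eta\Big]^{1/3}\qquad\text{as }\eta\to0.\tag{2}$$

We prove (2) in Section III. In Section IV, we show that $\Gamma(\eta,\infty)=0$ for a class of coupled PDEs. In Section V, we show that the LMI for (1) is infeasible at every degree when $\lambda>0$, and we find the rate at which its residual decays. Section VI evaluates these results on the examples of [1].

## II. PRELIMINARIES

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm, and also $\|\cdot\|$ for the operator norm. The space $W_2$ consists of all $u$ with $\partial_x^i\partial_y^ju\in L_2[\Omega]$ for $i,j\le2$. We set $\mathscr D:=\partial_x^2\partial_y^2$ and $(f\otimes g)v:=f\langle g,v\rangle$. Constants $c,C>0$ may change from line to line.

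### B. Polynomial PI Operators on 2D

Let $I_0^x,I_1^x,I_2^x$ denote evaluation at $\theta=x$, $\int_0^xd\theta$ and $\int_x^1d\theta$, respectively. Define $I_j^y$ in the same way in the variable $\nu$.

**Definition 1 (PI operators, $\Pi_d$).** The set $\Pi_d$ consists of the operators

$$(\mathcal Rv)(x,y)=\sum_{i,j=0}^2I_i^xI_j^y\big[N_{ij}(x,y,\theta,\nu)\,v(\theta,\nu)\big]$$

whose kernels $N_{ij}$ are polynomial matrices of total degree at most $d$.

The union $\Pi:=\bigcup_d\Pi_d$ is a $*$-algebra [3]. Its norm closure $\overline\Pi$ contains all operators of finite rank. By polynomial approximation, it also contains the square root of each of its positive elements.

**Definition 2 (Positive cone, $\Xi_d$).** Let $g_0:=1$ and $g_1:=x(1-x)y(1-y)$. A self-adjoint operator on $\mathbb R^k\times L_2^n$, with $k\ge0$, belongs to $\Xi_d$ if its quadratic form at $(v_0,v)$ is a finite sum of terms

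$$\int_\Omega g_j\,(a^Tv_0+\mathcal Zv)^2,\qquad j\in\{0,1\},\quad a\in\mathbb R^k,\quad\mathcal Z\in\Pi_d^{1\times n}.$$

This is the cone of [1, Sec. V], with the two weights defined there and the Gram matrices factored. We read "degree" as total degree. Only the rate in Theorem 11 depends on this convention.

### C. The $L_2$-Gain LPI with a Tolerance

We consider coupled PDEs with polynomial coefficients,

$$\dot u=Au+Bw,\qquad A=\sum_{i,j=0}^2A_{ij}\partial_x^i\partial_y^j,\qquad z=\int_\Omega C_0u,\qquad u(t)\in X.\tag{3}$$

Here $X\subseteq W_2^n$ is defined by homogeneous boundary conditions for which $\mathscr D:X\to L_2^n$ has an inverse $\mathcal T\in\Pi$. Throughout, $u=\mathcal Tv$. The operator $\mathcal Q(\gamma,\mathcal P)$ of [1, Lem. 8] is the self-adjoint operator for which $-\mathcal Q$ has the quadratic form

$$q(\zeta,w,v)=\gamma|\zeta|^2+\gamma|w|^2-2\zeta^Tz-2\langle\mathcal Pu,Au+Bw\rangle.\tag{4}$$

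The LMI of [1, Thm. 17] requires

$$\mathcal P-\epsilon I\in\Xi_d,\qquad-\mathcal Q(\gamma,\mathcal P)\in\Xi_d.\tag{5}$$

The cones are nested, so nothing is lost by using one degree for both constraints.

**Definition 3 (Residual and computed gain).** Fix $\epsilon\in(0,1)$. For $M\in[1,\infty]$ and $\gamma,\eta>0$, let

$$\rho_d(\gamma,M):=\inf\big\{\|\mathcal Q(\gamma,\mathcal P)+\mathcal S\|\ :\ \mathcal P-\epsilon I\in\Xi_d,\ \|\mathcal P\|\le M,\ \mathcal S\in\Xi_d\big\},$$

$$\Gamma(\eta,M):=\inf\{\gamma>0\ :\ \rho_d(\gamma,M)<\eta\text{ for some }d\}.$$

The following lemma reduces the study of $\Gamma$ to the LPI $\mathcal Q\le\eta I$.

**Lemma 4.** If $\rho_d(\gamma,M)<\eta$, then some self-adjoint $\mathcal P\in\overline\Pi$ satisfies

$$\epsilon I\le\mathcal P\le MI,\qquad\mathcal Q(\gamma,\mathcal P)\le\eta I.\tag{6}$$

Conversely, if such a $\mathcal P$ exists, then $\lim_{d\to\infty}\rho_d(\gamma,M)\le\eta$.

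*Proof.* The first claim holds because elements of $\Xi_d$ are positive semidefinite.

For the converse, choose $\mathcal Z_k\in\Pi$ converging to $(\mathcal P-\epsilon I)^{1/2}$, scaled so that their norms do not exceed that of the limit. Then $\epsilon I+\mathcal Z_k^*\mathcal Z_k$ is admissible in Definition 3 and converges to $\mathcal P$.

Completing the square in $v_0=(\zeta,w)$, the form of $\eta I-\mathcal Q$ is $(\gamma+\eta)|v_0+\mathcal Fv|^2+\langle v,\mathcal Rv\rangle$, where $\mathcal F$ has finite rank and $0\le\mathcal R\in\overline\Pi$. Approximating $\mathcal F$ and $\mathcal R^{1/2}$ in $\Pi$ shows that $\eta I-\mathcal Q$ is a norm limit of elements of $\bigcup_d\Xi_d$. Since $\mathcal Q$ is norm continuous in $\mathcal P$, the result follows. ∎

The proof uses only the weight $g_0$. The results of Sections III and IV therefore remain true if $g_1$ is replaced by any family of weights that are nonnegative on $\Omega$.

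### D. The Reaction-Diffusion Model

For System (1), let $H:=-\partial_x^2-\partial_y^2-\lambda$ with Dirichlet conditions. Its orthonormal eigenfunctions are $2\sin(\xi_1x)\sin(\xi_2y)$, for $\xi=(m\pi,n\pi)$ with $m,n\ge1$. The eigenvalues $\mu_\xi=|\xi|^2-\lambda$ are comparable to $|\xi|^2$. We write $f_\xi$ for the coefficients of $f$ in this basis.

The gain is understood for semigroup solutions. The transfer function is $\sum_\xi b_\xi^2/(\,\cdot+\mu_\xi)$, which is largest at zero frequency. Hence

$$\gamma_*=\langle b,u_*\rangle,\qquad u_*:=H^{-1}b.$$

We set $\hat u:=u_*/\|u_*\|$. The fundamental state satisfies

$$v_\xi=\omega_\xi(Hu)_\xi,\qquad\omega_\xi:=\xi_1^2\xi_2^2/\mu_\xi,\qquad c\le\omega_\xi\le C\mu_\xi.$$

We write $\omega f$ and $f/\omega$ for the corresponding coefficientwise operations.

Substituting $\zeta=\sigma-\delta$, $w=\sigma+\delta$ and $h=u-\sigma u_*$ in (4) gives

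$$\tfrac12q=(\gamma-\gamma_*)\sigma^2+\gamma\delta^2+\langle h,Hh\rangle+\langle(\mathcal P-I)u,\,Hu-wb\rangle.\tag{7}$$

In particular, $\mathcal Q(\gamma_*,I)\le0$.

## III. A CUBE-ROOT LAW FOR THE $L_2$-GAIN LPI

In this section, we prove the main result. We first measure the rate at which the norm of $\mathscr Du_*=\omega b$ diverges. We then use a smoothed part of this singularity both to test the LPI and to construct a storage operator.

### A. The Corner Singularity of the Fundamental State

**Lemma 5.** Let $F(L):=\sum_{\omega_\xi\le L}\omega_\xi^2b_\xi^2$. Then $F(L)/L\to4\beta^2/\pi$ as $L\to\infty$. Moreover, $\omega u_*\in L_2$, and if $\beta=0$ then $\omega b\in L_2$.

*Proof.* Integration by parts gives

$$\xi_1\xi_2b_\xi=2a_\xi+O(\xi_1^{-2}+\xi_2^{-2}),$$

$$a_\xi:=b(0,0)-(-1)^mb(1,0)-(-1)^nb(0,1)+(-1)^{m+n}b(1,1).$$

Thus $\omega_\xi b_\xi$ is bounded, and $\omega u_*\in L_2$ because $\sum\mu_\xi^{-2}<\infty$. If $\beta=0$, then $\omega_\xi b_\xi=O(1/(\xi_1\xi_2))$, which is square summable.

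The number $a_\xi$ depends only on the parities of $m$ and $n$, and the four values of $a_\xi^2$ sum to $16\beta^2$. Each parity class is a lattice with cells of area $4\pi^2$. We may therefore view $F(L)/L$ as a total of four Riemann sums in the variable $\xi'=\xi/\sqrt L$.

The summands vanish unless $\min(\xi_1',\xi_2')\le C$. They are at most $C\omega_\xi/\mu_\xi\le C\min(1,|\xi'|^{-2})$. This bound is integrable over that region, so dominated convergence gives

$$\frac{F(L)}L\to\frac{16\beta^2}{\pi^2}\int_{\xi_1,\xi_2>0,\ \xi_1\xi_2\le|\xi|}\frac{\xi_1^2\xi_2^2}{|\xi|^4}\,d\xi.$$

In polar coordinates, the radial integral equals $1/2$ at every angle. The integral is therefore $\pi/4$. ∎

**Corollary 6.** Let $\beta>0$. For small $s>0$, there exist $e\in L_2$ and a unit vector $f\perp u_*$ such that, as $s\to0$,

$$\|e\|\sim\beta s,\qquad\|\omega(b-e)\|\sim\beta/s,\qquad\langle e,u_*\rangle=o(s),\tag{8}$$

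$$\langle f,b\rangle\sim2\beta s,\qquad\|f/\omega\|\sim s^2,\qquad\|H^{-1/2}f\|=O(s).\tag{9}$$

*Proof.* Let $L=s^{-2}$ and $e_\xi:=b_\xi\omega_\xi^2/(\omega_\xi^2+L^2)$. For $j\in\{0,2\}$, the function $k(t)=t^j/(1+t^2)^2$ has integral $\pi/4$ over $(0,\infty)$. Since $F(t)\le Ct$ for all $t>0$, Lemma 5 and dominated convergence give

$$\frac1L\sum_\xi\omega_\xi^2b_\xi^2\,k(\omega_\xi/L)=-\int_0^\infty k'(t)\frac{F(Lt)}L\,dt\to\beta^2.$$

Hence $\|e\|\sim\beta s$ and $\|e/\omega\|\sim\beta s^3$. The identity $b-e=L^2e/\omega^2$ then yields $\|\omega(b-e)\|\sim\beta/s$ and

$$\langle e,b\rangle=\|e\|^2+L^2\|e/\omega\|^2\sim2\beta^2s^2.$$

The family $s^{-3}e/\omega$ is bounded, and each of its coefficients tends to zero. It therefore tends weakly to zero, and $\langle e,u_*\rangle=\langle e/\omega,\omega u_*\rangle=o(s^3)$. This proves (8).

Let $f$ be the normalization of $e-\langle e,\hat u\rangle\hat u$. The first two relations in (9) follow from the estimates above. The third follows from $\sum f_\xi^2/\mu_\xi\le C\|f\|\,\|f/\omega\|$. ∎

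### B. The Error in the Computed Gain

**Theorem 7.** Consider System (1).

1. If $\beta>0$ and $1<M<\infty$, then (2) holds.
2. If $\beta=0$, then $0\le\gamma_*-\Gamma(\eta,M)\le\eta\,(1+\frac12\|\omega b\|^2)$ for all $\eta>0$ and $M\in[1,\infty]$.

*Proof.* For the second statement, $\Gamma\le\gamma_*$ follows from Lemma 4 with $\mathcal P=I$. The other inequality follows from (7), by evaluating (6) at $(\zeta,w,v)=(1,1,\omega b)$.

For the first statement, define

$$\kappa:=\sqrt{(M-1)(1-\epsilon)},\qquad c_*:=\kappa\|u_*\|,\qquad s:=(\beta\eta/c_*)^{1/3}.$$

The right-hand side of (2) is then $\frac32c_*\beta s$. Let $e$ and $f$ be as in Corollary 6.

*Lower bound on $\Gamma$.* Suppose that (6) holds. Put $M_\pm:=(M\pm\epsilon)/2$, so that $\|\mathcal P-M_+I\|\le M_-$ and $M_-^2-(M_+-1)^2=\kappa^2$. Define

$$r:=e+\kappa^{-1}(M_+-1)\|e\|\,\hat u,\qquad v:=\omega(b-r).$$

By (8), $\|r\|\sim\beta sM_-/\kappa$ and $\|v\|\sim\beta/s$. Moreover,

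$$\langle(I-\mathcal P)u_*,r\rangle\le(1-M_+)\langle u_*,r\rangle+M_-\|u_*\|\,\|r\|=c_*\beta s+o(s).$$

Take $\zeta=w=1$. Then $Hu-b=-r$ and $h=-H^{-1}r$, so (6) and (7) give

$$0\le\tfrac12q+\eta+\tfrac\eta2\|v\|^2=\gamma-\gamma_*+\langle(I-\mathcal P)u_*,r\rangle+\tfrac\eta2\|v\|^2+O(s^2).$$

Since $\frac\eta2\|v\|^2\sim\frac12c_*\beta s$, we obtain $\gamma_*-\gamma\le\frac32c_*\beta s+o(s)$, uniformly in $\gamma$ and $\mathcal P$.

*Upper bound on $\Gamma$.* Define

$$\mathcal P:=I-\kappa(\hat u\otimes f+f\otimes\hat u)+(M+\epsilon-2)\,f\otimes f\ \in\overline\Pi.$$

On the span of $\hat u$ and $f$, this operator has trace $M+\epsilon$ and determinant $M\epsilon$. Hence $\epsilon I\le\mathcal P\le MI$.

For arbitrary $(\zeta,w,v)$, and with $\sigma,\delta,h$ as in (7), define $Y$ and $\mathcal N\ge0$ by

$$\langle f,Hu\rangle=\beta sY,\qquad\mathcal N^2:=\sigma^2+Y^2+s^{-1}\big(\delta^2+\langle h,Hh\rangle\big).$$

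Using (9) and $Hu-wb=Hh-\delta b$, we have, uniformly in $(\zeta,w,v)$,

$$\langle\hat u,u\rangle=\|u_*\|\sigma+O(s^{1/2}\mathcal N),\qquad\langle f,Hu-wb\rangle=\beta s(Y-2\sigma)+o(s\mathcal N),$$

$$\langle f,u\rangle=O(s\mathcal N),\qquad\langle\hat u,Hu-wb\rangle=O(s^{1/2}\mathcal N).$$

The last term in (7) therefore equals $c_*\beta s\,\sigma(2\sigma-Y)+o(s\mathcal N^2)$.

In addition, $\beta s|Y|=|\langle f/\omega,v\rangle|\le(1+o(1))s^2\|v\|$, so that $\eta\|v\|^2\ge(1-o(1))c_*\beta sY^2$. Combining these estimates,

$$\tfrac12q+\tfrac\eta2\|v\|^2\ \ge\ \big(\gamma-\gamma_*+\tfrac32c_*\beta s\big)\sigma^2+\tfrac12c_*\beta s\,(Y-\sigma)^2+\gamma\delta^2+\langle h,Hh\rangle-o(s\mathcal N^2).$$

Fix $\vartheta>0$ and let $\gamma=\gamma_*-(\frac32-\vartheta)c_*\beta s$. For small $s$, the first four terms sum to at least $c_\vartheta s\mathcal N^2$, for some $c_\vartheta>0$. Thus (6) holds for small $s$, and Lemma 4 gives $\Gamma((1+\vartheta)\eta,M)\le\gamma$. Since $\vartheta$ is arbitrary, (2) follows. ∎

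## IV. STORAGE OPERATORS OF UNBOUNDED NORM

Having quantified the error for bounded $\mathcal P$, we now remove this bound, which the LMI (5) does not impose. The mechanism is as follows. At a Dirichlet corner, both $u$ and $Au$ vanish on average for every $u\in X$, whereas $Bw$ does not. A storage function can therefore cancel the disturbance by inspecting the state near that corner.

**Theorem 8.** Consider the PDE (3), with $A_{ij}=0$ whenever $ij\ne0$. Suppose that $B$ has full column rank at some corner of $\Omega$, and that every $u\in X$ vanishes on both edges at that corner. Suppose also that $\mathcal Q(\gamma_0,\mathcal P_0)\le0$ for some $\gamma_0>0$ and some coercive, self-adjoint $\mathcal P_0\in\Pi$. Then $\Gamma(\eta,\infty)=0$ for every $\eta>0$.

*Proof.* By (4), the hypothesis is preserved when $(\gamma_0,\mathcal P_0)$ is multiplied by a constant greater than one. We may thus assume $\mathcal P_0\ge\epsilon I$. Let $q_0$ be the form (4) for this pair, and place the corner at the origin.

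Let $\ell_t$ denote the average over $[0,t]^2$. The map $\mathcal T:L_2^n\to W_2^n$ is bounded by the closed graph theorem. For $i\le2$, the trace inequality in $y$ therefore gives $\|\partial_x^i\partial_yu(\cdot,y)\|\le C\|v\|$ for all $y$.

Since $\partial_x^iu(\cdot,0)=0$, it follows that $\|\partial_x^iu(\cdot,y)\|\le Cy\|v\|$. By the Cauchy–Schwarz inequality, $\ell_t|\partial_x^iu|\le Ct^{1/2}\|v\|$. The same bound holds for $\partial_y^ju$. Hence $\ell_t\mathcal T\to0$ and $\ell_tA\mathcal T\to0$ in norm as $t\to0$.

Since $\ell_tB\to B(0,0)$, the matrix $\ell_tB$ has a uniformly bounded left inverse $G_t$ for small $t$. The operator $\mathcal W_t:=I-BG_t\ell_t\in\overline\Pi$ satisfies

$$\mathcal W_tB=0,\qquad\mathcal W_t\mathcal T\to\mathcal T,\qquad\mathcal W_tA\mathcal T\to A\mathcal T.$$

Given $\gamma\in(0,\gamma_0)$, let $k:=\gamma_0/\gamma$ and $\mathcal P_t:=\mathcal P_0+(k-1)\mathcal W_t^*\mathcal P_0\mathcal W_t\ge\epsilon I$. As $t\to0$, the form (4) for $(\gamma,\mathcal P_t)$ converges in norm to

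$$\gamma|\zeta|^2+\gamma|w|^2-2\zeta^Tz-2\langle\mathcal P_0u,\,kAu+Bw\rangle=k\,q_0(\zeta/k,w/k,v)\ \ge\ 0.$$

Thus $\mathcal Q(\gamma,\mathcal P_t)\le\frac\eta2I$ for small $t$, and Lemma 4 completes the proof. ∎

Taking $\mathcal P_0=I$, the theorem applies to System (1) whenever $\beta>0$. By the second part of Theorem 7, the condition on $B$ cannot be omitted.

## V. FEASIBILITY OF THE $L_2$-GAIN LMI

We now turn to a fixed degree $d$, where the choice of weights matters. We show that any solution of (5) defines a Lyapunov function on arbitrarily large squares outside $\Omega$. We then derive a necessary condition for feasibility, and the rate of decay of $\rho_d$.

### A. Extending a Certificate Beyond the Domain

For $R\ge2$, let $S_R:=[R/2,R]^2$, and note that $g_1\ge0$ on $S_R$. We call a continuous function $\varphi:\mathbb R^2\to\mathbb C^n$ *balanced* if it is supported in $S_R$ and

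$$\int\theta^j\varphi(\theta,y)\,d\theta=\int\nu^j\varphi(x,\nu)\,d\nu=0\qquad\text{for all }x,y\text{ and }0\le j\le d.$$

Continuous derivatives of a balanced function are balanced. So is $(\partial_x\partial_y)^{d+1}\chi$, for any sufficiently smooth $\chi$ supported in $S_R$.

For $\mathcal R\in\Pi$, let $\mathcal R^{(t)}$ be the operator with kernels $t^kN_{ij}(t\,\cdot)$, where $k$ is the number of integrals in the term, and with the upper limits $1$ replaced by $\infty$.

We use Chebyshev's growth inequality [11] in the following form. If a real polynomial of degree at most $D$ has modulus at most $1$ on $[0,1/R]$, then its modulus at $1$ is at most $(4R)^D$.

**Lemma 9.** Let the $A_{ij}$ be constant, let $\mathcal P-\epsilon I\in\Xi_d$ and $\mathcal S\in\Xi_d$, and put $\eta:=\|\mathcal Q(\gamma,\mathcal P)+\mathcal S\|$. Then

$$V(\varphi,\psi):=\int_{S_R}\bar\varphi^T\,\mathcal P^{(1)}\psi$$

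is a Hermitian form, and every balanced $\varphi$ satisfies

$$\epsilon\|\varphi\|^2\le V(\varphi,\varphi)\le(4R)^{2d+8}\|\mathcal P\|\,\|\varphi\|^2.\tag{10}$$

If in addition $\varphi\in C^4$, then

$$2\operatorname{Re}V(\varphi,A\varphi)\le\eta\,(4R)^{2d+16}\|\mathscr D\varphi\|^2.\tag{11}$$

*Proof.* Let $U_t\varphi:=t^{-1}\varphi(\cdot/t)$. For $0<t<1/R$, this function has norm $\|\varphi\|$ and is supported in the interior of $\Omega$. A change of variables gives $\mathcal RU_t\varphi=U_t\mathcal R^{(t)}\varphi$ on $\Omega$. Hence $\langle U_t\varphi,\mathcal PU_t\psi\rangle$ is a polynomial in $t$ whose value at $t=1$ is $V(\varphi,\psi)$. In particular, $V$ is Hermitian.

If $\mathcal Z\in\Pi_d$ and $\varphi$ is balanced, then $\mathcal Z^{(t)}\varphi$ vanishes outside $S_R$. Indeed, for $x\notin[R/2,R]$, each $I_i^x$ either misses the support of $\varphi$, or integrates across it against a polynomial of degree at most $d$. The same holds in $y$. Therefore

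$$\int_\Omega g_j\,|\mathcal ZU_t\varphi|^2=\int_{S_R}g_j(t\,\cdot)\,|\mathcal Z^{(t)}\varphi|^2.$$

The right-hand side is a polynomial in $t$ of degree at most $2d+8$, and it is nonnegative at $t=1$. Applied to $\mathcal P-\epsilon I$, this gives the first inequality in (10). Chebyshev's inequality gives the second.

Finally, let $p(t)$ be the form of $\mathcal Q+\mathcal S$ at $(0,0,U_t\mathscr D\varphi)$. Since $U_t\varphi\in X$, we have $\mathcal TU_t\mathscr D\varphi=t^4U_t\varphi$. The contribution of $\mathcal Q$ to $p(t)$ is thus

$$2\operatorname{Re}\sum_{i,j}t^{8-i-j}\big\langle U_t\varphi,\ \mathcal PU_t(A_{ij}\partial_x^i\partial_y^j\varphi)\big\rangle.$$

By polarization, $p$ is a polynomial of degree at most $2d+16$. It satisfies $|p|\le\eta\|\mathscr D\varphi\|^2$ on $(0,1/R)$. The contribution of $\mathcal S$ is nonnegative at $t=1$, so $p(1)\ge2\operatorname{Re}V(\varphi,A\varphi)$. Chebyshev's inequality now gives (11). ∎

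### B. A Necessary Condition for Feasibility

We apply Lemma 9 to wave packets, a standard source of approximate eigenfunctions [12].

**Theorem 10.** Let the $A_{ij}$ in (3) be constant. Suppose that the symbol $\hat A(\xi):=\sum A_{ij}(\mathrm i\xi_1)^i(\mathrm i\xi_2)^j$ has an eigenvalue with positive real part for some $\xi\in\mathbb R^2$. Then (5) is infeasible for all $d$ and all $\gamma,\epsilon>0$, whatever the boundary conditions.

*Proof.* Consider the open set on which $\xi_1\xi_2\ne0$ and such an eigenvalue exists. Near a point of this set with the largest number of distinct eigenvalues, there is a smooth eigenvalue $\mu(\xi)$ with positive real part. In this neighborhood, choose $\xi^0$ to maximize the rank of $\hat A-\mu I$. Near $\xi^0$, there is then a smooth eigenvector $a(\xi)\neq0$.

Put $\mu_0:=\mu(\xi^0)$ and $k:=d+5$, and let $a_k$ be the Taylor polynomial of $a$ of order $k$ at $\xi^0$. The polynomial

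$$(\hat A(\xi)-\mu_0)^ka_k(\xi)=(\mu(\xi)-\mu_0)^ka(\xi)+O(|\xi-\xi^0|^{k+1})$$

vanishes to order $k$ at $\xi^0$.

Fix a nonzero $\chi\in C_c^\infty((\frac12,1)^2)$, and define the balanced functions

$$\varphi_j:=(A-\mu_0)^j(\partial_x\partial_y)^{d+1}a_k(-\mathrm i\nabla)\Big[e^{\mathrm i(\xi_1^0x+\xi_2^0y)}R^{-1}\chi(\cdot/R)\Big].$$

By Plancherel's theorem, as $R\to\infty$, $\|\varphi_0\|$ has a positive limit and $\|\varphi_k\|=O(R^{-k})$.

Suppose that (5) holds, so that Lemma 9 applies with $\eta=0$. Write $V_j:=V(\varphi_j,\varphi_j)$. By (11) and the Cauchy–Schwarz inequality, $(\operatorname{Re}\mu_0)V_j\le(V_jV_{j+1})^{1/2}$. Together with (10), this gives

$$(\operatorname{Re}\mu_0)^{2k}\,\epsilon\|\varphi_0\|^2\le V_k=O(R^{2d+8-2k})=O(R^{-2}),$$

which is a contradiction for large $R$. ∎

### C. The Residual at Degree $d$

For System (1), we have $\hat A(0)=\lambda$, so the LMI is infeasible whenever $\lambda>0$. Above the true gain, it is nevertheless extremely close to feasible.

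**Theorem 11.** Consider System (1) with $0<\lambda<2\pi^2$, and let $\gamma>\gamma_*$. There exist $c,C>0$ such that, for all $d\ge1$ and $M\in[1,\infty]$,

$$(c/d)^{2d}\ \le\ \rho_d(\gamma,M)\ \le\ (C/d)^{2d}.$$

*Proof.* The lower bound follows from Lemma 9 with $R$ proportional to $d$, and is proved in the Appendix. For the upper bound, take $\mathcal P=I$ and now put $\sigma:=z/\gamma$, which is a functional of $v$ with polynomial kernel. Then

$$q=\gamma(\zeta-\sigma)^2+\gamma(w-\sigma)^2+2q_1,\qquad q_1:=\langle u,Hu\rangle-2\sigma z+\gamma\sigma^2.$$

Fix $\delta\in(0,1)$ such that $\alpha:=\lambda/(2-2\delta)<\pi^2$. The operator $H\mathcal T$ is bounded and has dense range. We may therefore choose a polynomial $v_1$ such that $p:=\mathcal Tv_1$ satisfies $\|Hp-b\|^2\le\delta(\gamma-\gamma_*)$. Define

$$h:=u-\sigma p,\qquad G:=-\int_0^x(Hp-b)(\theta,y)\,d\theta,\qquad\gamma':=\gamma-2\langle b,p\rangle+\langle p,Hp\rangle.$$

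Then $\gamma'\ge\gamma-\gamma_*\ge\|G\|^2/\delta$ and $\langle Hp-b,h\rangle=\langle G,h_x\rangle$. Expanding,

$$q_1=\delta\|h_x+\sigma G/\delta\|^2+\delta\|h_y\|^2+(\gamma'-\|G\|^2/\delta)\sigma^2+(1-\delta)(E_x+E_y),\tag{12}$$

where $E_x:=\|h_x\|^2-\alpha\|h\|^2$, and likewise for $E_y$. The first three terms are squares of fixed degree. It remains to approximate $E_x$, the argument for $E_y$ being the same.

Let $K_x$ and $K_y$ be the Dirichlet inverses of $-\partial_x^2$ and $-\partial_y^2$, so that $\mathcal T=K_xK_y$. With $\tilde v:=K_y(v-\sigma v_1)$, we have

$$E_x=\langle\tilde v,K_x(I-\alpha K_x)\tilde v\rangle.$$

The eigenvalues of $K_x$ are $t_m=(\pi m)^{-2}$. As in [9], we add a square of high degree, but we choose it to vanish at the leading eigenvalues. With $a:=1/\alpha-t_1>0$ and $k\ge1$, let

$$P_k(t):=1-\alpha t+a^{-2k}\prod_{m=1}^k(t-t_m)^2.$$

This is clearly nonnegative for $t\le1/\alpha$. For $t\ge1/\alpha$, every factor $(t-t_m)/a$ is at least one, so the last term is at least $(t-t_1)/a\ge\alpha t-1$. Hence $P_k\ge0$ on $\mathbb R$, and $P_k=p_1^2+p_2^2$ with $\deg p_i\le k$. It follows that

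$$\Big|E_x-\sum_{i=1}^2\|\partial_xK_xp_i(K_x)\tilde v\|^2\Big|\le a^{-2k}\prod_{m=1}^kt_m^2\ \|\tilde v\|^2\le\frac{C^k}{(k!)^4}\|v\|^2.$$

The kernel of $K_x^j$ is $\sum_m(m\pi)^{-2j}[\cos m\pi(x-\theta)-\cos m\pi(x+\theta)]$. By the Fourier series of the Bernoulli polynomials, it has degree at most $2j$ on each side of the diagonal. Also, $K_x$ raises the degree of a polynomial by at most two.

The squares above therefore lie in $\Xi_{2k+d_0}$, with $d_0$ independent of $k$. Taking $k=\lfloor(d-d_0)/2\rfloor$ proves the bound for large $d$, and enlarging $C$ covers the remaining degrees. ∎

The decomposition (12) also shows that the infeasibility is due to the weight $g_1$ alone. We use the classical Riccati proof of the Poincaré inequality; see [13] for sum-of-squares certificates of this kind.

**Corollary 12.** Consider System (1) with $\gamma>\gamma_*$. The LMI (5) is feasible for some $d$ if and only if $\lambda\le0$. If $g_1$ is replaced by the two weights $x(1-x)$ and $y(1-y)$, it is feasible for some $d$ for every $\lambda<2\pi^2$.

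*Proof.* Identity (12) holds for every $\lambda<2\pi^2$. If $\lambda\le0$, then $E_x$ and $E_y$ are sums of squares. Together with Theorem 10, this proves the first claim.

For the second, choose $\vartheta\in(0,\pi)$ with $\vartheta^2>\alpha$. Let $\tau$ be a polynomial so close to $\vartheta\tan(\vartheta(x-\frac12))$ in $C^1[0,1]$ that $\tau'-\tau^2-\alpha>0$ on $[0,1]$. Integration by parts gives

$$E_x=\|h_x+\tau h\|^2+\int_\Omega(\tau'-\tau^2-\alpha)h^2.$$

By the Markov–Lukács theorem, a polynomial that is nonnegative on $[0,1]$ equals $\sigma_0+x(1-x)\sigma_1$ for sums of squares $\sigma_0,\sigma_1$. Hence $E_x$ lies in the modified cone, and so does $E_y$. ∎

## VI. NUMERICAL EXAMPLES

The values in this section are obtained from the series in Subsection II-D. No SDP was solved.

### A. KISS Model

In [1], System (1) is tested with $b=1$ and $\lambda\in[9,19]$. By Theorem 10, none of these LMIs has an exact solution. This does not contradict the sufficiency theorem of [1], or the accuracy of the values reported there. By Theorem 11, for any fixed $\gamma>\gamma_*$, the degree needed to reach a residual $\eta$ is only

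$$d=(1+o(1))\,\frac{\log(1/\eta)}{2\log\log(1/\eta)}.$$

Table I evaluates the leading term in (2) for $(M-1)(1-\epsilon)\eta=10^{-6}$. This corresponds, for example, to $M\approx10^3$, $\eta=10^{-9}$ and small $\epsilon$.

| $\lambda$ | $\gamma_*$ | $\lVert u_*\rVert^2$ | Leading term of $\gamma_*-\Gamma$ | Relative to $\gamma_*$ |
|---|---|---|---|---|
| 9 | 0.0632 | 0.00572 | 0.0027 | 4.2% |
| 19 | 0.891 | 1.20 | 0.016 | 1.8% |

*Table I. Underestimate of the gain predicted by (2), in the limit of large degree.*

### B. Other Parabolic Systems

The second and third variations in [1, Sec. VII-B] use a nonuniform disturbance and mixed boundary conditions, respectively. Both have $\hat A(0)=1$, so their LMIs are also infeasible at every degree. The first variation has a variable reaction term and is not covered by Theorem 10.

## VII. CONCLUSION

In this paper, the 2D $L_2$-gain test was analyzed with its tolerance taken into account. For the KISS model with $\lambda>0$, its value is $+\infty$ in exact arithmetic, and its value in the limit of large degree is $0$ at every positive tolerance. With a bound on the storage operator, the true gain is recovered as $\eta\to0$, with the error given by (2). These results suggest using a separate weight for each coordinate, and bounding $\|\mathcal P\|$ whenever the disturbance acts at a Dirichlet corner.

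The results concern the program as defined in [1], rather than any software release, and the tolerance is measured in the operator norm. The sharp rates were proved only for System (1). We have not determined the constant in (2) for non-self-adjoint systems, or the degree at which the underestimate first appears.

## APPENDIX: A LOWER BOUND ON THE RESIDUAL

We prove the lower bound in Theorem 11. Let $\mathcal P,\mathcal S,\eta,V$ be as in Lemma 9, with $A=\Delta+\lambda$ and $\Delta=\partial_x^2+\partial_y^2$. Since $\|\mathcal P\|$ is unrestricted, we must first replace the upper bound in (10).

All functions below are real. Constants depend only on $\lambda$, and in particular not on $d$, $R$ or $\mathcal P$.

Let $s=(s_1,s_2)\in[-1,1]^2$ be affine coordinates on $S_R$, so that $\partial_x=(4/R)\partial_{s_1}$ and $\partial_y=(4/R)\partial_{s_2}$. Define

$$m:=2d+7,\qquad J:=(\partial_{s_1}\partial_{s_2})^m,\qquad\Phi:=\big[(1-s_1^2)(1-s_2^2)\big]^{7m}.$$

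For a polynomial $p(s)$, let $|p|_1$ be the sum of the absolute values of its coefficients. We use two elementary facts:

- A derivative in $s$ multiplies $|p|_1$ by at most $\deg p$.
- For degree at most $62m$, the norm $|p|_1$ and the $L_2$ and supremum norms on $[-\frac12,\frac12]^2$ agree within a factor $C^m$. This follows by expansion in Legendre polynomials.

*Step 1: $V$ is given by a differential operator.* By the composition formulae in [1, App. III], the kernels of $\mathcal P$ have degree at most $2d+6<m$. Integrating by parts $m$ times therefore removes every integral from $\mathcal P^{(1)}J\chi$. Hence, for $\chi,\chi'\in C^{4m}(\mathbb R^2)$ supported in $S_R$,

$$V(J\chi',J\chi)=\int_{[-1,1]^2}\chi'\,\mathcal L\chi\,ds,\tag{13}$$

where $\mathcal L$ is a differential operator of order at most $4m$, with polynomial coefficients of degree at most $m$. The functions $J\chi$ are balanced.

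Let $\mathscr F$ be the set of functions $\Phi p$ with $\deg p\le33m$ and $|p|_1\le1$, extended by zero outside $S_R$. These functions belong to $C^{7m-1}$. Define

$$\Theta:=\max_{\chi\in\mathscr F}V(J\chi,J\chi)<\infty.$$

The leading coefficient of $J\Phi$ has modulus at least $m^{2m}$. By (10), it follows that

$$\Theta\ge\epsilon\,C^{-m}m^{4m}.\tag{14}$$

*Step 2: $\Theta$ controls $\mathcal L$.* Let $\deg p\le4m$ and $|p|_1\le1$. Then $f:=\mathcal L(\Phi p)$ has degree at most $33m$. By (13) and the Cauchy–Schwarz inequality for $V$, we have $\int\Phi f^2\le\Theta|f|_1$. Since $\Phi\ge C^{-m}$ on $[-\frac12,\frac12]^2$, this gives $|f|_1\le C^m\Theta$.

Now let $\chi$ be any polynomial of degree at most $61m$, and let $s^0\in[-\frac12,\frac12]^2$. Let $p$ be the Taylor polynomial of $\chi/\Phi$ of order $4m$ at $s^0$. Cauchy's estimates on the polydisc of radius $\frac14$ about $s^0$ give $|p|_1\le C^m|\chi|_1$.

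The polynomials $\chi$ and $\Phi p$ agree to order $4m$ at $s^0$, so $\mathcal L\chi(s^0)=\mathcal L(\Phi p)(s^0)$. Since $s^0$ was arbitrary,

$$|\mathcal L\chi|_1\le C^m\,\Theta\,|\chi|_1.\tag{15}$$

*Step 3: Iterating the Lyapunov inequality.* For $\chi\in\mathscr F$ and $0\le j\le m$, put $\varphi_j:=J\Delta^j\chi$ and $V_j:=V(\varphi_j,\varphi_j)$. Then $\Delta^j\chi\in C^{4m}$, $\varphi_j\in C^4$, and

$$|\Delta^j\chi|_1\le C^m(m/R)^{2j}.\tag{16}$$

Let $E$ be the maximum of $\eta(4R)^{2d+16}\|\mathscr D\varphi_j\|^2$ over these $\chi$ and $j$. For $j<m$, inequality (11) gives

$$2\lambda V_j\le E-2V(\varphi_j,\varphi_{j+1})\le E+\lambda V_j+\lambda^{-1}V_{j+1}.$$

Hence $V_0\le C^m(V_m+E)$. By (13), (15) and (16), we also have $V_m\le C^m(m/R)^{4m}\Theta$. Maximizing over $\chi$,

$$\Theta\le C^m(m/R)^{4m}\,\Theta+C^mE.$$

Choose $R=C_1m$, with $C_1\ge1$ so large that the first term is at most $\Theta/2$. Then $\Theta\le C^mE$.

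For this $R$, (16) gives $\|\mathscr D\varphi_j\|^2\le C^mm^{4m}$, since $J$ consists of $2m$ derivatives in $s$. Comparing with (14), the factors $m^{4m}$ cancel, and

$$\epsilon\le C^m(4C_1m)^{2d+16}\,\eta.$$

Since $m=2d+7$, we conclude that $\eta\ge\epsilon\,(c/d)^{2d}$. This holds for all admissible $\mathcal P$ and $\mathcal S$, and every $\gamma>0$. Absorbing the fixed $\epsilon$ into $c$ proves the lower bound. ∎
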